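# The Lempel-Ziv Rate of Minimum Empirical Entropy Reconstructions of a Uniform Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lossy compressor that minimizes the order-$k$ conditional empirical entropy of the reconstruction plus a multiple of its distortion, and then applies Lempel-Ziv coding. It is known to be universal when $k\to\infty$ and $k=o(\log n)$. We show that the second condition is necessary for universality over all finite alphabets, and we compute the loss when it fails. For a uniform memoryless $q$-ary source with a difference distortion measure, and $k\sim c\log_q n$ with $0<c<1$, the distortion tends to its optimal value $D$, but the rate tends to
$$\frac{R(D)}{1-c\,(1-R(D)/\log q)}$$
instead of $R(D)$. The lower bound is a case of a sharp trade-off that holds for every encoder in this setting. If the cost of an encoder is within $O(1/\log^2 n)$ of the rate-distortion optimum, then Lempel-Ziv coding of its output loses a constant factor.

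## I. Introduction

Let $X^n$ be a block from a finite-alphabet source with rate-distortion function $R(D)$. In fixed-slope lossy compression [4], one fixes $\alpha>0$ and seeks a code whose rate plus $\alpha$ times its distortion approaches
$$F=\min_D\,[R(D)+\alpha D].$$
Jalali and Weissman [3] proposed to choose the reconstruction that minimizes
$$\mathcal E(y^n)=H_k(y^n)+\alpha\, d_n(X^n,y^n),\tag{1}$$
where $H_k$ is the conditional empirical entropy of order $k$, and to send it with the LZ78 code [5]. This attains $F$ for every stationary ergodic source if $k\to\infty$ and $k=o(\log n)$. Jalali, Montanari and Weissman start from this result [1, Theorem 1], and show that with the right coefficients the Viterbi algorithm finds a minimizer of (1). Its trellis has polynomial size even when $k$ is proportional to $\log n$, and a larger $k$ can only lower the minimum. Yet [1] and its extension [2] both keep the restriction $k=o(\log n)$.

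The restriction comes from Ziv's inequality, which compares the Lempel-Ziv length of an arbitrary string with $nH_k$ [7], [16]. The closest earlier lower bound is due to Gańczorz [8]. For $k=c\log_q n$, he constructs generalized de Bruijn strings on which dictionary compressors use at least $1/(1-c)$ times $nH_k$. Hence the known proof of universality cannot be extended. This does not decide whether the scheme itself fails, because the encoder need not output such strings. On the source sequence, for instance, LZ78 is asymptotically optimal whatever $k$ is. Results on the empirical distribution of good source codes [9] concern words of fixed length, and do not decide the question either.

In this paper we determine the rate of the scheme for uniform memoryless sources with a difference distortion measure. For a fair coin with Hamming distortion and $k\sim c\log_2 n$, $0<c<1$, it is
$$\frac{1-h_2(D)}{1-c\,h_2(D)}\ \text{ bits per symbol},\qquad D=\frac1{1+e^{\alpha}},\tag{2}$$
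where $h_2$ is the binary entropy function and $\alpha$ is measured in nats. As $c$ approaches one, the scheme incurs the full distortion and achieves almost no compression. The same reconstruction can be sent at rate $1-h_2(D)$ by a context model of order $k$.

The cause is a second-order effect. A reconstruction can use its last $k$ symbols to store information about the source symbols ahead. Doing so lowers (1) only by an amount of order $1/k^2$, but an exact minimizer takes this gain and uses all the available storage. A dictionary coder then pays for that storage again in every phrase. To prove this, we have to find the $1/k^2$ term with its exact constant.

Random trellis source codes go back to Viterbi and Omura [10], and Merhav [11] relates tree codes to directed polymers. The form of our $1/k^2$ term is that of the Brunet-Derrida correction [12], [13]. As there, it comes from the cost of keeping a random walk in a strip [14]. Our construction also uses the device of conditioning on random hash values, from [15].

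Section II fixes the notation. Section III bounds the minimum cost from above. Section IV defines the width of a reconstruction and shows that a small cost forces a large width. Section V derives the Lempel-Ziv rate, and Section VI concludes. Two estimates are proved in the appendices.

## II. Notation and basic definitions

Logarithms are natural unless a base is shown. Both alphabets are $\mathbb Z_q$, $q\ge2$, and the source is i.i.d. uniform. The distortion is $d(x,y)=d_0(x-y)$, where $d_0$ is finite, nonnegative and not constant, and $d_n$ is its average over a block. Fix $\alpha>0$, let $W(z)$ be the distribution proportional to $e^{-\alpha d_0(z)}$, and put
$$D=\mathrm E_W\, d_0,\qquad h=H(W),\qquad R=\ln q-h,\qquad \sigma^2=\mathrm{Var}_W(\ln W).$$
Then $h$, $R$ and $\sigma$ are positive. It is classical [17] that $R=R(D)$ and $F=R+\alpha D$.

Write $L=\ln n$. Except in Corollary 1, we assume
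$$\frac{k}{\log_q n}\to c\in(0,1),\qquad\text{and put}\qquad w^*=\lim\frac{hk}{L}=\frac{ch}{\ln q}.$$

As in [1], occurrences in $y^n$ are counted cyclically. Let $\#(v)$ be the number of occurrences of a word $v$. The *count matrix* lists $\#(v)$ for all words of length $k+1$. It determines the kernel $Q(\beta|\mathbf b)=\#(\mathbf b\beta)/\#(\mathbf b)$, and
$$nH_k(y^n)=\sum_{i=1}^n-\ln Q(y_i|y_{i-k}^{i-1}).$$
Replacing $Q$ by another kernel cannot decrease this sum. Also, $H_j(y^n)$ is nonincreasing in $j$, and by the chain rule
$$\sum_{j=0}^{k-1}H_j(y^n)=\frac1n\sum_{i=1}^n\ln\frac n{\#(y_{i-k+1}^i)}.\tag{3}$$

An *encoder* is a sequence of maps $X^n\mapsto Y^n$. For $0<A<\infty$, it is *$A$-efficient* if
$$\limsup_{n\to\infty}L^2\big(\mathrm E\,\mathcal E(Y^n)-F\big)\le A.$$
Given an encoder, define
$$Z_i=X_i-Y_i,\qquad a_i=\ln(qW(Z_i))=F-\alpha d(X_i,Y_i),\qquad b_i=-\ln Q(Y_i|Y_{i-k}^{i-1}),$$
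and the walks
$$N_i=\sum_{j\le i}(a_j-R),\qquad G_i=\sum_{j\le i}(b_j-R),\qquad S_i=N_i-G_i.$$
The $a_i$ are bounded, the $b_i$ are nonnegative, and $S_n=-n(\mathcal E(Y^n)-F)$. The walk $G$ is a function of $Y^n$. When the $Z_i$ are i.i.d. with law $W$, the walk $N$ has centered steps of variance $\sigma^2$.

We measure descriptions by ideal code lengths, that is, by minus the logarithm of a sub-probability. The expected length of a description is at least the entropy of the object described.

**Lemma 1.** *An $A$-efficient encoder satisfies*
$$H(Y^n)\ge \mathrm E\sum_i b_i-O(n/L^2),\tag{4}$$
$$\mathrm E\,\mathrm{KL}(P_{Z^n|Y^n}\,\|\,W^n)\le (A+o(1))\,n/L^2.\tag{5}$$
*Moreover, $\mathrm E\,d_n(X^n,Y^n)\to D$ and $\mathrm E\,H_k(Y^n)\to R$.*

*Proof.* Since $H(Z^n|Y^n)=H(X^n|Y^n)=n\ln q-H(Y^n)$, the left side of (5) equals $H(Y^n)-\mathrm E\sum a_i$. It is nonnegative, which gives (4).

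Describe $Y^n$ by its count matrix, its last $k$ letters, and then its letters in order, using $Q$. This takes
$$nH_k(Y^n)+O(q^kL)\tag{6}$$
nats, and $q^k=n^{c+o(1)}$. This gives (5), and also $\mathrm E\,\mathcal E(Y^n)\to F$. By (5) and Pinsker's inequality, the average law of the $Z_i$ tends to $W$. The two limits follow. ∎

## III. How small can the cost be?

**Lemma 2.**
$$\limsup_{n\to\infty}\;k^2\Big(\mathrm E\min_{y^n}\mathcal E(y^n)-F\Big)\le\frac{\pi^2\sigma^2}{2h^2}.$$

*Proof.* Fix $0<\eta<1/2$ and a large constant $B$. Put
$$t=k^4,\qquad k'=\lceil(1-\eta)k\rceil,\qquad u=(1-2\eta)hk,\qquad \tau=\lceil Bu^2\rceil.$$
We first construct a reconstruction of a source block $X^t$.

*The noise.* Start a Brownian motion of variance $\sigma^2$ at a point $x\in[-\frac14,\frac14]$. Consider the probability that it stays in $(-\frac12,\frac12)$ until time $B$ and ends in $(-\frac14,\frac14)$. By the eigenfunction expansion, as $B\to\infty$ this probability is asymptotic, uniformly in $x$, to
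$$\tfrac{2\sqrt2}{\pi}\cos(\pi x)\,e^{-\pi^2\sigma^2B/2}\ \ge\ \tfrac2\pi\,e^{-\pi^2\sigma^2B/2}.$$
Put $p=\frac12e^{-\pi^2\sigma^2B/2}$. By Donsker's theorem, for large $k$, the walk $N$ driven by i.i.d. noise has the following property. From any point of $[-u/4,u/4]$, with probability at least $p$, it stays in $[-u/2,u/2]$ for $\tau$ steps and ends in $[-u/4,u/4]$.

Generate noise in successive segments of length $\tau$, each conditioned on this event, independently of $X^t$. Let $Z^t$ be the first $t$ letters, and put $\gamma=\tau^{-1}\ln(1/p)$.

Given the earlier segments, the law of a segment is at most $W^\tau/p$. An interval $I$ meets at most $|I|/\tau+2$ segments. Any possible value of $Z_I$ has probability at most $e^{-h|I|+u}$ under $W^{|I|}$, because $N$ changes by at most $u$. Hence, for every set $U$ of positions,
$$\max_z\mathrm P(Z_U=z)\le\prod_I p^{-2}e^{-(h-\gamma)|I|+u},\tag{7}$$
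where $I$ runs over the maximal intervals of $U$. Let $Y^t=X^t-Z^t$, which is uniformly distributed.

*The checks.* Let $\theta=(h-\gamma)/\ln q$. Call $j\in(k',t]$ a *check time* if $\lfloor j\theta\rfloor>\lfloor(j-1)\theta\rfloor$. For each check time, take an independent uniformly random function $\phi_j:\mathbb Z_q^{k'}\to\mathbb Z_q$, and put
$$C_j=Y_j-\phi_j(Y_{j-k'}^{j-1}).$$
The *window* of this check is $[j-k',j]$. Let $C^*$ be a uniform vector of the same length as $C=(C_j)$, independent of $(\phi,X^t)$. Appendix A deduces from (7) that $(\phi,X^t,C)$ and $(\phi,X^t,C^*)$ are within $e^{-\Omega(k)}$ in total variation.

Draw $Y^*$ from the conditional law of $Y^t$ given $\phi$, $X^t$ and $C=C^*$, or arbitrarily if that law is undefined. Then
$$(\phi,X^t,C,Y^t)\ \text{ and }\ (\phi,X^t,C^*,Y^*)\ \text{ are within }e^{-\Omega(k)}\text{ in total variation.}\tag{8}$$

*Reading the time from the context.* Say that a word of length $k$ *fits* a time $j\in(k,t]$ if, when placed on $[j-k,j-1]$, it gives the prescribed value to every check whose window lies in that interval. There are $\Omega(k)$ such checks, and $Y_{j-k}^{j-1}$ fits $j$.

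With probability at least $1-t^2q^{-k'}$, all subwords of $Y^t$ of length $k'$ are distinct. Fix such a $Y^t$, and let $j'\ne j$. For $Y_{j-k}^{j-1}$ to fit $j'$, each of $\Omega(k)$ independent functions $\phi_i$ must have a prescribed difference between its values at two distinct arguments. This has probability $e^{-\Omega(k)}$.

By a union bound and (8), with probability $1-e^{-\Omega(k)}$ the block $Y^*$ has the following properties:

- it satisfies all checks with the values $C^*$;
- each of its contexts at a time $j\in(k,t]$ fits no other time;
- its noise walk satisfies $|N_t|\le u/2$.

Call such a block *good*.

*The cost.* Define a kernel $Q_0$ from $(\phi,C^*)$. If a context fits exactly one time, and that time is a check time, give probability $1-k^{-3}$ to the letter required by the check and divide the remainder equally. For all other contexts, use the uniform distribution.

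Encode the successive blocks of $X^n$ with the same $(\phi,C^*)$, and fill the last incomplete block arbitrarily. Every letter costs $O(\ln k)$ under $Q_0$. In a good block, after the first $k$ positions, a check time costs $O(k^{-3})$ and any other time costs $\ln q$. So a good block costs at most $t(R+\gamma)+O(k\ln k)$. Its total distortion, multiplied by $\alpha$, is $t(F-R)-N_t$. Therefore
$$\mathrm E\min_{y^n}\mathcal E(y^n)\le F+\gamma+o(k^{-2}).$$
Finally,
$$k^2\gamma\to\frac{\pi^2\sigma^2/2+(\ln2)/B}{(1-2\eta)^2h^2}.$$
Let $B\to\infty$ and $\eta\to0$. ∎

## IV. Width of a reconstruction

We now turn to an arbitrary efficient encoder. Put $r=\lceil L^{3/2}\rceil$. A word is *frequent* if its length is between $k$ and $r$ and it occurs at least $L^8$ times in $Y^n$. A *head* is an interval of $[1,n]$ on which $Y^n$ spells a frequent word or a word of length $k$.

The *price* $\psi(v)$ of a head spelling $v$ is $\ln(n/\#(v))$ if $v$ is frequent, $k\ln q$ if $|v|=k$, and the smaller of the two if both apply. For large $n$ we have $\psi\le L$. For each length, $\sum_v e^{-\psi(v)}\le2$.

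For a position $i$, define
$$\overline G_i=\min_{|j-i|\le r}G_j,\qquad \underline G_i=\max\,\{G_j+R|v|-\psi(v)\},\qquad w_i=\frac{\overline G_i-\underline G_i}{L}.$$
The maximum is over the heads contained in $[i-r,i+r]$, where $j$ is the last position of the head and $v$ is its word. We call $w_i$ the *width* at $i$. It depends only on $Y^n$.

For every such head, and every $j'$ with $|j'-i|\le r$,
$$Lw_i\le \psi(v)-R|v|+G_{j'}-G_j.\tag{9}$$
Taking $|v|=k$ and $j'=j$ gives
$$w_i\le hk/L.\tag{10}$$

We will see that the noise walk has to stay in a moving strip of width about $Lw_i$. The first step bounds how far $S$ can rise after a head. A *piece* is a head followed by a possibly empty interval, its *tail*. Its *gain* is
$$\sum_{\text{piece}}a_i-\psi(\text{head})-\sum_{\text{tail}}b_i.$$

**Lemma 3.** *Fix disjoint intervals of $[1,n]$, each of length $\Theta(L^4)$. For each, let $\Gamma$ be the positive part of the largest gain of a piece inside it. Then $\mathrm E\sum\Gamma=O(nL^{-4}\ln L)$.*

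*Proof.* We describe $X^n$. First send the count matrix of $Y^n$, and all frequent words with their counts. There are at most $rn/L^8$ frequent words, so this takes $O(n/L^5)$ nats.

In each interval with $\Gamma>0$, select a piece of gain $\Gamma$. Specifying whether there is one, and where its head and tail lie, takes $O(\ln L)$ nats per interval. Send the head with $\psi+\ln2$ nats, the tail using $Q$, and the noise on the piece using $W$. Send every other source letter with $\ln q$ nats.

The total length is at most $n\ln q-\sum\Gamma+O(nL^{-4}\ln L)$, and its mean is at least $H(X^n)=n\ln q$. ∎

**Lemma 4.** *Let $J$ be uniform on $\{1,\dots,n\}$ and independent of $X^n$. For an $A$-efficient encoder, $\mathrm P(w_J<-\epsilon)\to0$ for every $\epsilon>0$, and*
$$\liminf_{n\to\infty}\mathrm E\,w_J^+\ge\frac{\pi\sigma}{\sqrt{2A}}.$$

*Proof.* Fix $0<\eta\le1/5$, let $\delta$ and $C_\eta$ be as in Appendix B, and fix an integer $V\ge2$. Put $\Delta=\lceil\delta L^2\rceil$.

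Starting at a uniformly random offset in $[0,(V+1)\Delta)$, cut the positions into *frames* of length $(V+1)\Delta$. The *grid points* of a frame lie at distances $\Delta,2\Delta,\dots,V\Delta$ from its start. Collect consecutive frames into *groups* of $\lceil L^2\rceil$ frames, and discard the $O(L^4)$ positions left over. All positions except $O(L^4)$ are equally likely to be grid points. The estimates below hold uniformly in the offset.

Given $Y^n$, let $\kappa_f$ be the divergence of the noise in frame $f$ from i.i.d. noise with law $W$. Divergence from a product measure is superadditive. So by (5), the average of $\mathrm E\,\kappa_f$ over frames is at most
$$(A+o(1))(V+1)\delta.\tag{11}$$
Let $\mathrm P_0$ denote probability under i.i.d. noise. For an event $\mathcal B$ concerning the noise in frame $f$, whose definition may depend on $Y^n$, data processing gives
$$\mathrm P(\mathcal B\,|\,Y^n)\,\ln\frac1{\mathrm P_0(\mathcal B)}\le\kappa_f+\ln2.\tag{12}$$

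*The future maximum.* In a group $(g_0,g_1]$, put $M_j=\max_{j\le j'\le g_1}S_{j'}$. This is nonincreasing in $j$. Take a head $v$ in the group, ending at $j$, and extend it to the position that attains $M_j$. The gain of this piece is at most the value $\Gamma$ of the group, so
$$M_j-S_j\le\Gamma+\psi(v)-R|v|-(N_j-N_{j-|v|}).\tag{13}$$

Apply (13) to the first $k$ letters of the group. Since the steps of $S$ are bounded above,
$$M_{g_0}-M_{g_1}\le S_{g_0}-S_{g_1}+\Gamma+O(k).$$
The sum of $S_{g_0}-S_{g_1}$ over groups is at most $-S_n+O(L^4)$. By efficiency and Lemma 3, the expected total decrease of $M$ within groups is therefore $O(n/L^2)$. This is $O(1)$ per frame.

*Regular frames.* Call a frame *regular* if

1. its group has $\Gamma\le\eta L$;
2. $M$ decreases by at most $\eta L$ across it;
3. $|N_j-N_i|\le\eta L$ for each of its grid points $i$ and all $j$ with $|j-i|\le r+1$.

The expected fraction of irregular frames tends to zero. For the first condition this follows from Lemma 3 and Markov's inequality, and for the second from the bound just proved. The third fails with $\mathrm P_0$-probability $e^{-\Omega(\sqrt L)}$ by Hoeffding's inequality, so (11) and (12) apply.

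Let $M$ be the value of $M_j$ at the start of a regular frame, and let $i$ be one of its grid points. Since $r=o(\Delta)$, the interval $[i-r-1,i+r+1]$ lies in the frame. Throughout the frame, $N_j-G_j=S_j\le M$. For a head in $[i-r,i+r]$, inequality (13) gives
$$N_{j-|v|}\ge M+G_j+R|v|-\psi(v)-2\eta L.$$
Together with the third condition, these bounds yield
$$\underline G_i-3\eta L\ \le\ N_i-M\ \le\ \overline G_i+\eta L.\tag{14}$$
In particular $w_i\ge-4\eta$. As $\eta$ is arbitrary, the first assertion follows.

*The cost of confinement.* Let $\mathcal B_f$ be the event that some real $M$ satisfies (14) at all grid points of frame $f$. Given $Y^n$, it depends only on the noise in that frame. After division by $L$, the interval in (14) is contained in one of length $w_i^++4\eta$. Appendix B gives
$$\mathrm P_0(\mathcal B_f)\le C_\eta\exp\Big(-\sum_i\zeta_i\Big),\qquad \zeta_i=\frac{\delta\pi^2\sigma^2}{2(w_i^++7\eta)^2}\le1,$$
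where $i$ runs over the grid points of the frame. By (12),
$$\kappa_f+\ln(2C_\eta)\ge\sum_i\zeta_i-V\,\mathrm P(\mathcal B_f^c\,|\,Y^n).$$

Average over $Y^n$, the frames and the offset. The last term vanishes in the limit, because $\mathcal B_f$ holds in regular frames. By (11) and Jensen's inequality,
$$A(V+1)\delta+\ln(2C_\eta)+o(1)\ \ge\ \frac{V\delta\,\pi^2\sigma^2}{2(\mathrm E\,w_J^++7\eta)^2}.$$
Divide by $V\delta$, and let $n\to\infty$, then $V\to\infty$, then $\eta\to0$. ∎

## V. Lempel-Ziv coder

A parsing of $Y^n$ is *copying* if every phrase, with its last letter removed, is empty or has an occurrence that starts earlier.

The LZ78 parsing [5] is copying, and so is the greedy LZ77 parsing [6] with an unbounded window. In both, all phrases except possibly the last are distinct, so the number of phrases is $\nu=O(n/L)$ [16]. LZ78 uses $\nu\ln\nu+O(\nu)$ nats. LZ77, with fixed-length pointers and a universal integer code for the lengths, uses $\nu L+O(\nu\ln(en/\nu))$ nats. We write $\ell_{\sf LZ}$ for either length. In both cases, uniformly in $Y^n$,
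$$\ell_{\sf LZ}(Y^n)=\nu L+o(n).\tag{15}$$

The next lemma says that phrases are short where the width is large.

**Lemma 5.** *Consider an $A$-efficient encoder and a copying parsing of its output into phrases of length at most $r$. One can assign to each phrase a number $\beta\ge0$ such that $\mathrm E\sum\beta=o(n)$ and*
$$R\ell\le L(1-w_i)+\beta\tag{16}$$
*for every position $i$ of the phrase, where $\ell$ is the length of the phrase.*

*Proof.* If $\ell\le k$, put $\beta=0$. Then (16) follows from (10) and $k\ln q\le L$.

If $\ell>k$, take as head the longest frequent prefix of the phrase, or its first $k$ letters if there is none. Let $\beta$ be the sum of the $b_j$ over the rest of the phrase. Then (16) follows from (9), with $j'$ the end of the phrase, and from $\psi\le L$.

To bound $\sum\beta$, we modify the description (6). At most $n/k$ phrases are longer than $k$. Specifying their endpoints and the ends of their heads takes $O((n/k)\ln k)$ nats.

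Suppose such a phrase has a nonempty rest. Send the first and last letters of the rest uncoded. The head followed by the first of these letters is not frequent, so it occurs fewer than $L^8$ times. If any letters remain, the copying property shows that they can be copied, one at a time, from the continuation of an earlier occurrence of this word. The decoder can list those occurrences, and $8\ln L$ nats identify the right one.

All other letters are sent using $Q$. Hence
$$H(Y^n)\le\mathrm E\sum_ib_i-\mathrm E\sum\beta+o(n).$$
Comparison with (4) finishes the proof. ∎

We obtain a lower bound that does not depend on how the encoder works.

**Theorem 1.** *Let the source be i.i.d. uniform on $\mathbb Z_q$ with a difference distortion measure as in Section II, and let $k\sim c\log_qn$ with $0<c<1$. For every $A$-efficient encoder, $\pi\sigma/\sqrt{2A}\le w^*<1$, and the number $\nu$ of phrases in any copying parsing of its output satisfies*
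$$\liminf_{n\to\infty}\frac{L\,\mathrm E\,\nu}{n}\ \ge\ \frac{R}{1-\pi\sigma/\sqrt{2A}}.$$
*The same lower bound holds for $\mathrm E\,\ell_{\sf LZ}(Y^n)/n$.*

*Proof.* The first assertion follows from Lemma 4 and (10).

Cut long phrases into parts of length at most $r$. The parsing remains copying, and the number of phrases grows by at most $n/r=o(n/L)$. Let $\ell(i)$ and $\beta(i)$ refer to the phrase containing $i$.

Fix $\eta>0$, and call $i$ *typical* if $w_i\ge-\eta$ and $\beta(i)\le\eta L$. By Lemma 4, the expected number of positions with $w_i<-\eta$ is $o(n)$. By (16), every other atypical position lies in a phrase with $R\ell\le(2+1/\eta)\beta$. By Lemma 5, such phrases have expected total length $o(n)$.

At a typical position, (16) gives
$$\frac L{\ell(i)}\ge\frac R{1+2\eta-w_i^+}.$$
The right side is a bounded, increasing, convex function of $w_i^+\in[0,hk/L]$. The number of phrases is $\sum_i1/\ell(i)$. So Jensen's inequality gives
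$$\frac{L\,\mathrm E\,\nu}n\ge\frac R{1+2\eta-\mathrm E\,w_J^+}-o(1).$$
Apply Lemma 4, let $\eta\to0$, and use (15). ∎

For minimizers of (1), the constants in Lemmas 2 and 4 meet. This fixes the width almost everywhere and gives our main result.

**Theorem 2.** *Under the assumptions of Theorem 1 on the source, the distortion and $k$, let $Y^n$ minimize (1), with ties broken by any rule. More generally, let $Y^n$ be the output of any encoder whose expected cost exceeds the expected minimum by $o(k^{-2})$. Then:*

*(a) $\mathrm E\,d_n(X^n,Y^n)\to D$ and $\mathrm E\,H_k(Y^n)\to R$.*

*(b) For both LZ78 and LZ77,*
$$\frac1n\,\mathrm E\,\ell_{\sf LZ}(Y^n)\ \longrightarrow\ \frac{R}{1-ch/\ln q}\ >\ R.$$

*(c) If $j\le(1-\epsilon)k$ for a fixed $\epsilon>0$, then $\mathrm E\,H_j(Y^n)\to\ln q$.*

*Proof.* By Lemma 2, the encoder is $A$-efficient with $\pi\sigma/\sqrt{2A}=w^*$. Lemma 1 gives (a), and Theorem 1 gives the lower bound in (b). Lemma 4 gives $\liminf\mathrm E\,w_J^+\ge w^*$, while $w_J\le hk/L\to w^*$. Therefore
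$$w_J\to w^*\quad\text{in probability.}\tag{17}$$

*Upper bound in (b).* Drop the last phrase, so that the remaining $\nu$ phrases are distinct. The *front* of a word $v$ consists of its first $\min(k,|v|)$ letters. Let $\mu(v)$ be the probability of $v$ when its front is drawn uniformly and its other letters are drawn from $Q$.

For each length, these probabilities sum to at most one. Thus $\sum\mu(v)/|v|^2\le2$, where the sum is over phrases. As in the proof of Ziv's inequality, concavity of the logarithm gives
$$\sum_v-\ln\mu(v)\ \ge\ \nu\ln\frac\nu2-2\nu\ln\frac n\nu\ =\ \nu L-o(n).\tag{18}$$

If the front of a phrase $v$ occupies $(j,j']$, then
$$-\ln\mu(v)=\sum_{i\in\text{phrase}}b_i+h(j'-j)-(G_{j'}-G_j).$$
Fix a small $\eta>0$. Suppose the front contains a position $i>2k$ with $w_i\ge hk/L-\eta$. Then (9), applied to the head of length $k$ ending at $j$, gives $G_{j'}-G_j\ge-\eta L$.

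Every other front satisfies $G_{j'}-G_j\ge-R(j'-j)$, and by (17) these fronts have expected total length $o(n)$. Taking expectations in (18) and using (a), we get
$$(L-hk-\eta L)\,\mathrm E\,\nu\le nR+o(n).$$
Let $\eta\to0$ and use (15).

*Part (c).* For $i\ge k$ and large $n$,
$$\ln\frac n{\#(Y_{i-k+1}^i)}\ge Lw_i+Rk.$$
If the word is frequent, this follows from (9). Otherwise the left side exceeds $L-8\ln L\ge k\ln q$, and (10) applies.

The left side is always nonnegative. So (3) and (17) give
$$\sum_{j=0}^{k-1}\big(\ln q-\mathrm E\,H_j(Y^n)\big)=o(k).$$
The terms are nonnegative and nondecreasing in $j$, which proves (c). ∎

**Remark.** For a fair coin with Hamming distortion, (b) is formula (2). If $h_2(D)=1/2$, so that $D\approx0.11$ and the optimal rate is $1/2$ bit, the scheme uses $4/7$, $2/3$ and $4/5$ of a bit for $c=1/4$, $1/2$ and $3/4$. In general, as $\alpha\to0$ the loss factor tends to $1/(1-c)$, the factor obtained in [8] with specially constructed strings.

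**Remark.** By (a), the count matrix code (6) sends the same reconstruction at the optimal rate $R$. By (c), a context model of order $(1-\epsilon)k$ asymptotically cannot compress it at all. At logarithmic order, the lossless coder must therefore be chosen to suit the cost function.

**Remark.** Theorem 1 is sharp for every $A$ with $\pi\sigma/\sqrt{2A}\le w^*$. Choose $k_0\le k$ with $hk_0/L\to\pi\sigma/\sqrt{2A}$, and minimize the cost of order $k_0$. Since $H_k\le H_{k_0}$, Lemma 2 shows that this encoder is $A$-efficient for order $k$. Theorem 2, applied to $k_0$, shows that it meets the bound. The same encoders show that the tolerance $o(k^{-2})$ in Theorem 2 cannot be replaced by $O(k^{-2})$.

We can now say exactly how fast $k$ may grow in [1, Theorem 1].

**Corollary 1.** *Let $k=k_n\to\infty$ and $\alpha>0$. Minimizing (1) and applying LZ78 attains $F$ for all finite-alphabet stationary ergodic sources if and only if $k=o(\log n)$. Otherwise the scheme fails, under Hamming distortion, for the uniform memoryless source on two letters or on three.*

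*Proof.* Sufficiency is the result of [3] stated in [1, Theorem 1]. If $k$ is not $o(\log n)$, pass to a subsequence on which $k/\log_2n\to c\in(0,\infty]$. If $c<1$, apply Theorem 2 with $q=2$.

If $c\ge1$, take $q=3$ and $k_0=\lceil\ln n\rceil$, so that eventually $k_0\le k$. A given context of length $k_0$ in $X^n$ occurs elsewhere with probability at most $n3^{-k_0}\to0$. Contexts that occur once contribute nothing to $H_{k_0}$. Hence $\mathrm E\,H_k(X^n)\le\mathrm E\,H_{k_0}(X^n)\to0$.

Since $X^n$ is a candidate in (1), the expected distortion of the minimizer tends to zero. By Fano's inequality, any lossless code for the minimizer has expected rate at least $\ln3-o(1)$. But $F=\ln3-\ln(1+2e^{-\alpha})$. ∎

## VI. Conclusions and open directions

The condition $k=o(\log n)$ cannot be relaxed when exact minimization of (1) is followed by LZ78 and universality over all finite alphabets is required. For uniform memoryless sources with a difference distortion measure and $k\sim c\log_q n$, $0<c<1$, we found the resulting rate exactly. The results apply to the Viterbi encoder of [1] with coefficients computed at an optimal count matrix, since that encoder minimizes (1). With approximate coefficients, they apply only if the stated tolerances on the cost are met.

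We have not determined the rate for other sources. For a memoryless source with a unique optimal test channel and small $c$, we conjecture that Theorem 2(b) holds with $h$ replaced by the conditional entropy of the reconstruction given the source.

## Appendix A: Uniformity of the check values

We use the notation of Lemma 2. Fix $X^t=x$. Let $Y,Y'$ be two conditionally independent reconstructions, and let $C,C'$ be their check vectors under the same $\phi$. Let $m$ be the number of checks, and let $m(U)$ be the number whose windows lie in a set $U$.

If $Y$ and $Y'$ differ on the window of a check, its two values agree with probability at most $1/q$, independently over checks. Classify the pair $Y,Y'$ by the union $U$ of the windows on which they agree. This gives
$$q^m\,\mathrm P(C=C')\le1+\sum_Uq^{m(U)}\max_z\mathrm P(Z_U=z),$$
where $U$ runs over the nonempty unions of windows.

Each maximal interval $I$ of $U$ has $m(I)\le\theta(|I|-k')+1$. By (7), it contributes a factor of at most
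$$\xi=q\,p^{-2}e^{u-(h-\gamma)k'}=e^{-\Omega(k)},$$
because $hk'-u\ge\eta hk$ and $\gamma=O(k^{-2})$. At most $t^{2s}$ sets have $s$ maximal intervals. So the sum is at most $\sum_{s\ge1}(t^2\xi)^s=e^{-\Omega(k)}$.

The quantity $q^m\mathrm P(C=C')-1$ is the mean, over $\phi$, of the $\chi^2$-divergence of the law of $C$ given $(\phi,x)$ from the uniform law. The Cauchy-Schwarz inequality now gives the required bound in total variation. ∎

## Appendix B: A random walk in a moving strip

We prove the following estimate.

*For $0<\eta\le1/5$ there is a $\delta>0$ with the following property. Put $\Delta=\lceil\delta L^2\rceil$ and $C_\eta=3e^2/\eta$, and fix $V\ge2$. For all large $n$, and all intervals $I_1,\dots,I_V$ of lengths $u_s\le9/5$,*
$$\mathrm P_0\Big(\exists M:\ \tfrac{N_{s\Delta}}L-M\in I_s\ \text{ for all }s\Big)\le C_\eta\exp\Big(-\sum_{s=1}^V\zeta_s\Big),\qquad \zeta_s=\frac{\delta\pi^2\sigma^2}{2(u_s+3\eta)^2}\le1.$$

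Let $\xi$ be a centered Gaussian variable of variance $\delta\sigma^2$, and let $Kf(x)=\mathrm E f(x+\xi)$. This is a positive semidefinite contraction on square-integrable functions.

Let $I=[-u/2,u/2]$ with $u\le2$, and let $f(x)=\cos(\pi x/(u+\eta))$. The function $f$ is nonnegative within distance $\eta/2$ of $I$. So for $x\in I$,
$$K(1_If)(x)\le e^{-\delta\pi^2\sigma^2/(2(u+\eta)^2)}f(x)+\mathrm P(|\xi|>\eta/2).$$
On $I$ we have $f\ge\cos(\pi/(2+\eta))>0$, and the last probability is $o(\delta)$ as $\delta\to0$. Hence, for small $\delta$ depending only on $\eta$ and $\sigma$, the Schur test gives
$$\|K^{1/2}1_IK^{1/2}\|=\|1_IK1_I\|\le\exp\Big(-\frac{\delta\pi^2\sigma^2}{2(u+2\eta)^2}\Big).\tag{B-1}$$
By translation invariance, this holds for every interval of length $u\le2$. Decrease $\delta$ if necessary so that $\zeta_s\le1$ for all $u_s\ge0$.

Enlarge each $I_s$ by $\eta/2$ on both sides, to obtain $I_s'$. On the event in question, the set of $x$ such that
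$$x+(N_{s\Delta}-N_\Delta)/L\in I_s'\quad\text{for all }s$$
has measure at least $\eta$, and it lies in $I_1'$. The central limit theorem in the fixed dimension $V-1$ is uniform over boxes. Integrating over $x$, the probability is therefore at most
$$\eta^{-1}\big\langle1_{I_1'},\,K1_{I_2'}K\cdots K1_{I_V'}\big\rangle+o(1),$$
uniformly in the intervals.

Write each $K$ as $K^{1/2}K^{1/2}$, and apply (B-1) to the $V-2$ inner intervals. The two outer indicator functions have norm at most $\sqrt2$. So the inner product is at most
$$2\exp\Big(-\sum_{s=2}^{V-1}\zeta_s\Big)\le2e^2\exp\Big(-\sum_{s=1}^V\zeta_s\Big).$$
Since $\sum\zeta_s\le V$, the $o(1)$ term is absorbed by replacing $2e^2$ with $3e^2$. ∎
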